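# ONE READ OR ONE GENERATION SHORT: MAXIMAL PERPLEXITY GAPS FOR TRANSFORMERS THAT SHARE KEYS AND VALUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Language models that share keys and values across layers are judged by perplexity, whereas the known limits of sharing concern one answer at the end of a long prompt. We show that the *read depth* ρ (the number of layers that query the context afresh) and the *broadcast depth* β (the number of key–value generations) can each decide the prediction of almost every token. Fix a vocabulary Σ whose size is a power of two.

For every fixed β, a standard transformer with β+1 layers and polylogarithmic size generates text of length n and perplexity $1+o(1)$. On this text, every model with β generations and size at most $n^{1/\beta}/\mathrm{polylog}(n)$ has perplexity at least $|\Sigma|-o(1)$, as it would on uniform noise, even if it has polynomially many layers. For this text the size threshold is tight up to polylogarithmic factors. For every fixed ρ, a model with ρ+1 layers and a *single* generation produces the same gap against all models of read depth ρ and size at most $n^{1/(4\rho^2)}/\mathrm{polylog}(n)$.

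Among models of size $n^{o(1)}$, a pair of depths therefore either dominates another pair coordinatewise or loses to it by the largest possible margin on some text. The bounds are unconditional and hold at every position, given the true preceding tokens. They concern explicit synthetic sources, and causal models that make one forward pass per token in finite precision with exact attention sums.

## 1 INTRODUCTION

A transformer saves memory when several layers read one key–value (KV) cache (Brandon et al., 2024; Sun et al., 2024). It saves time when several layers reuse one sparse selection (Sun et al., 2026; DeepSeek-AI, 2026). Anonymous (2026) introduced two measures of what these savings give up. Read depth counts fresh queries to the whole context, and broadcast depth counts the KV generations that they read. That paper proves a hierarchy in read depth, separates one generation from two, and conjectures a hierarchy in broadcast depth.

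Do these depths matter for the objective that language models are trained on? The known separations do not say. They exhibit one hard token among n, and guessing that token costs only $O(1/n)$ in average loss. It is consistent with them that one generation, with enough layers, matches the perplexity of every deep transformer.

Three obstacles stand between one hard token and a hard text.

- The model sees all earlier answers, and they leak information about the next one.
- Every answer position is another processor, which can read the context and write to the cache.
- Text of perplexity near 1 has almost no entropy, while communication lower bounds use long random inputs.

We construct two sources that overcome these obstacles. Both refresh a little randomness at each of several time scales, so that almost every position is the last position of a hard instance.

**Contributions.** The results concern the typed models of Section 2, which have arbitrary token-wise maps, finite precision with exact attention sums, and one forward pass per token. In this list Σ, β and ρ are fixed.

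1. **One missing read** (Theorem 3.1). A polylogarithmic-size model with one generation and ρ+1 reads generates text of perplexity $1+o(1)$. At read depth ρ and size $n^{1/(4\rho^2)}/\mathrm{polylog}(n)$, no token of it can be predicted with probability above $1/|\Sigma|+o(1)$.
2. **One missing generation** (Theorem 4.1). A standard transformer with β+1 layers produces the same gap against broadcast depth β and size $n^{1/\beta}/\mathrm{polylog}(n)$. Here the advantage over guessing is exponentially small. With a polylogarithmic factor more size, β generations generate the text exactly. In particular, the broadcast hierarchy is strict at every level.
3. **A dichotomy** (Corollary 5.1). At size $n^{o(1)}$, the worst-case perplexity gap between two depth classes is either absent or asymptotically maximal.

**Related work.** Chen et al. (2025) proved that L-layer decoders need size $n^{2^{-O(L)}}$ for a composition task that L+1 layers solve. Ye et al. (2026) extended this to hybrids with linear attention, and Anonymous (2026) to read depth. Xie et al. (2026) bound pointer chasing and disjointness for looped models with one frozen cache. These results concern a single output. So does the average-case bound of Ding (2026), which applies to top-k attention only. Our bounds allow dense attention, cover all positions, and improve the exponent for L standard layers from $2^{-O(L)}$ to $1/L$. Arnon et al. (2026) characterize efficient sequential sampling by next-block pseudoentropy and obtain limitations from cryptographic generators. We need no hardness assumption, and our generator is itself a small transformer.

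Several of our tools come from earlier work. The simulation facts in Section 2 and the retrieval head are from Anonymous (2026). Geometric time scales go back to Fredman & Saks (1989). The lookup chain in Section 3, and the device of keeping many versions of a later block that earlier blocks cannot tell apart, follow Chen et al. (2025). We recast their argument as an average-case round elimination in the spirit of Miltersen et al. (1998). Section 4 recycles randomness as Nisan & Zuckerman (1996) do. Its analysis combines a leftover-hash argument (Impagliazzo et al., 1989) with repeated squaring (Babai et al., 1992). Its hash is assembled from isolation (Valiant & Vazirani, 1986) and small-bias constructions (Naor & Naor, 1993; Alon et al., 1992).

## 2 TYPED LANGUAGE MODELS

We use the model of Anonymous (2026, Section 2) with all of its optional features. Throughout, $n\ge4$, logarithms are binary, $\mu=\lceil\log n\rceil$, and $\Sigma=\mathbb F_2^v$ with $1\le v\le\mu$.

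**Definition 2.1 (Typed language model).** The model computes states $h_i^{(\ell)}$ of width D for $0\le\ell\le L$, where $h_i^{(0)}$ depends on token $i$ only. Token-wise maps are arbitrary and may depend on $n$ and $i$. Layer ℓ takes its queries from $h_i^{(\ell-1)}$ and may use two kinds of attention, separately or in one softmax.

- *Local attention* reads the states $h^{(\ell-1)}$ and the raw tokens of the last $w$ positions.
- *Global attention* reads positions up to $i$, with keys and values computed from $h^{(\sigma(\ell))}$ for a *KV source* $\sigma(\ell)<\ell$. It is dense, or it makes a fresh top-k selection (possibly with a candidate pool), or it reuses or re-ranks what an earlier layer with the same KV source selected at position $i$. Its items may be compressed entries or pool blocks spanning at most $c_{\max}$ consecutive positions.

Stored numbers have the form $a/2^f$ with $|a|<2^p$ and $0\le f\le p$, and take $2p$ bits. Scores, their exponentials and head outputs are rounded to the nearest such number. Softmax numerators and denominators are summed exactly. An arbitrary readout maps $h_{t-1}^{(L)}$ to a distribution $Q_t$ on Σ, and $Q_1$ is fixed.

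The *broadcast depth* is the number of distinct KV sources. The *read depth* is the number of *fresh-read* layers, those that are dense or select afresh. A *standard* transformer is dense, with $\sigma(\ell)=\ell-1$ and $w=c_{\max}=1$.

**Parts.** Assign each global item to the interval that contains its last position. The *part* of an interval in a fresh read consists of its exact partial sums, or of its local top-k and pool lists together with the source states of the listed items. In layer ℓ a part has a fixed length of $B_\ell$ bits. For H dense heads of dimension d, $B_\ell=H(d+1)(4p+\mu+4)$. The *read bandwidth* is $\mathrm{RB}=\sum_\ell B_\ell$, summed over fresh-read layers.

**Definition 2.2 (Size).** $\operatorname{size}(M)=L\,w\,c_{\max}\,(\mathrm{RB}+2Dp+v)$.

Size does not count parameters. The parts of any partition into intervals determine a read, and they contain all the global items needed by layers that reuse or re-rank it. Induction on layers gives the following facts, as in Anonymous (2026, Lemmas B.2 and E.1).

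- **(P1)** A part is a function of the reading state $h_i^{(\ell-1)}$ and of the states $h^{(\sigma(\ell))}$ on the interval and its $c_{\max}-1$ predecessors.
- **(P2)** The *carry* at position $a$ consists of the tokens and the states $h^{(0)},\dots,h^{(L-1)}$ of the $\max\{w,c_{\max}\}-1$ preceding positions. It has at most $\operatorname{size}(M)$ bits. An interval starting at $a$ can be simulated layer by layer from its tokens, its carry, and the parts of $[1,a)$ in its reads.
- **(P3)** Let $W=L(w-1)+1$. The state $h_i^{(L)}$ can be computed layer by layer from the last W tokens and the parts of $[1,i]$ in the reads of those W positions. Below the first fresh-read layer, the state of position $i$ depends on those tokens alone.

**Sources.** A *source* is a random text $X\in\Sigma^n$. Each of our sources has a fixed set of *free* positions, whose tokens are uniform and independent of the past. All other tokens are determined by the past. The perplexity of a model is
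$$\mathrm{PPL}(M)=2^{\frac1n\sum_t\mathbb E[-\log Q_t(X_t)]}.$$
A model *generates* the source if each $Q_t$ is the conditional law of $X_t$ given the past. If at most $\varepsilon n$ positions are free, such a model has perplexity at most $|\Sigma|^\varepsilon$.

**Definition 2.3 (Noise).** A source is *ξ-noise* for M if $\mathbb E\,Q_t(X_t)\le(1+\xi)/|\Sigma|$ for every $t$.

Jensen's inequality then gives $\mathrm{PPL}(M)\ge|\Sigma|/(1+\xi)$. The condition always holds at free positions.

## 3 ONE MISSING READ CAN TURN TEXT INTO NOISE

A single frozen cache supports a chain of lookups. The first source ends such a chain at almost every token.

**Theorem 3.1 (Read hierarchy in perplexity).** *There is an absolute constant $c>0$ with the following property. Let $\rho\ge1$, let $0<\varepsilon\le1$, and let R be an integer with*
$$1\le R\le c\Big(\frac{\varepsilon}{\rho|\Sigma|\mu}\Big)^3n^{1/(4\rho^2)}.$$
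*Then there is a source with at most $\varepsilon n$ free positions such that:*

*(a) it is generated by a model with ρ+1 dense layers, all of KV source 0, no windows, and size $\mathrm{poly}(\rho,\mu)$;*

*(b) it is ε-noise for every typed language model of read depth at most ρ and size at most R.*

**The lookup source.** Set
$$J=\lceil4\mu/\varepsilon\rceil,\qquad \delta=\lceil2\rho|\Sigma|/\varepsilon\rceil^{-2},\qquad U=\lceil11\rho J\mu R/\varepsilon\rceil,\qquad B=3\rho|\Sigma|JR^2.$$
Let $g$ be the least power of two that is at least $3(U+B)/\delta^2$. Put $A=g^{\rho-1}$, $N_1=g$ and $N_{j+1}=N_jAg$.

A *system* consists of tables $z_j:[N_j]\to[A]$ for $j<\rho$ and a table $z_\rho:[N_\rho]\to\Sigma$. Its *answer* to a query $\omega\in[g]^\rho$ is $z_\rho(\pi_\rho)$, where
$$\pi_1=\omega_1,\qquad \pi_{j+1}=(\pi_j,\,z_j(\pi_j),\,\omega_{j+1})\in[N_{j+1}].$$

The text consists of nested *nodes*. Write $\mathrm{len}_j$ for the length of a level-j node.

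- A level-j node, $1\le j\le\rho$, begins with a header of $T_j=J\mu N_j$ free tokens. The header specifies table $z_j$ for each of J systems, using μ tokens per entry. It is followed by $\lceil4\rho T_j/(\varepsilon\,\mathrm{len}_{j-1})\rceil$ nodes of level $j-1$.
- A level-0 node is an array of $\mu+J$ rows and R columns, printed row by row. The first μ rows are free and specify one query in each column. Row $\mu+a$ holds the answers of system $a$ to these queries, using the tables of the enclosing nodes.

Queries and entries in $[A]$ are read in binary from the first bits of their tokens, ignoring surplus tokens. An entry in Σ is the first of its μ tokens. The source is a sequence of independent level-ρ nodes, cut off at length n.

*Proof idea.* The generator fetches the query and then makes ρ lookups. In a smaller model, no window sees more than one token of the relevant column, so all possible first reads fit into a short advice string. This leaves ρ−1 reads for ρ tables.

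We then remove one read and the most recent table at a time. We resample that table many times given the advice. Earlier blocks give the same next replies for all the samples, so these replies are cheap per sample and can join the advice. Earlier answers outside the current array need no special treatment, because the argument lets each block store *any* function of its past of proportionate length (Section A). □

## 4 ONE MISSING GENERATION CAN DO SO DESPITE POLYNOMIALLY MANY READS

Theorem 3.1 says nothing about a model with few generations and many reading layers, which is the design that KV sharing aims for. The second source defeats these models.

**Theorem 4.1 (Broadcast hierarchy in perplexity).** *There is an absolute constant $c>0$ with the following property. Let $\beta\ge1$, let $0<\varepsilon\le1$, and let R be an integer with*
$$1\le R\le c\,\varepsilon^2n^{1/\beta}/(\beta\mu)^3.$$
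*Then there is a source with at most $\varepsilon n$ free positions such that:*

*(a) it is generated by a standard transformer with β+1 layers and size $\mathrm{poly}(\beta,\mu)$;*

*(b) it is $2^{-R}$-noise for every typed language model of broadcast depth at most β and size at most R. If $w=c_{\max}=1$, it is enough that $\mathrm{RB}+v\le R$, with no further bound on L or D;*

*(c) it is generated by a standard transformer with β layers and size $R\cdot\mathrm{poly}(\beta,\mu)$.*

The depth β may grow with n. For polylogarithmic R and $1/\varepsilon$, it can be of order $\log n/\log\log n$.

**A hash that one attention layer computes.** Let $\mathbb F$ be the smallest binary field with at least $4\mu^2$ elements. For $0\le i<n$, let $P_i$ be the polynomial whose coefficients are the μ binary digits of $i$.

A *test* is a uniform triple $(\alpha,\lambda,\lambda_0)\in\mathbb F\times\mathbb F\times\mathbb F_2$. Index $i$ passes it if $\langle\lambda,P_i(\alpha)\rangle=\lambda_0$, where field elements are viewed as bit vectors. A *filter of order t* is the conjunction of $t$ independent tests.

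A *random column* is the sum modulo 2 of the indicator vectors of independent filters, $\lceil8\ln(6\beta+3)\rceil$ of each order $t\le\mu+2$. It is specified by $\kappa=O(\beta\mu^3)$ uniform bits.

**Lemma 4.2 (Hashing).** *Let $(2\beta+1)u\le n$, and let $G$ be a $2\beta u\times(2\beta+1)u$ matrix over $\mathbb F_2$ with independent random columns. For every vector $z$,*
$$\Pr[\,G^\top y=z\text{ for some }y\ne0\,]\le2^{-u/2}.$$

The hash shortens its input only by a factor $2\beta/(2\beta+1)$, so β applications preserve more than half of the length.

**The hashing source.** Set
$$m=\lceil8\beta(\kappa+1)/\varepsilon\rceil,\qquad n_{\beta+1}=1,\qquad u_k=128R\,n_{k+1},\qquad n_k=m(2\beta+1)u_k.$$
A level-k node has an input in $\Sigma^{n_k}$. A node of level β+1 is a *leaf* and prints its input. A node of level $k\le\beta$ does the following.

1. It prints a header of $(\kappa+1)(2\beta+1)u_k$ free tokens. The first bits of the first $\kappa(2\beta+1)u_k$ tokens form its *seed* $x$. The seed specifies a matrix $G_x$ as in Lemma 4.2, with $u=u_k$.
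2. It cuts its input into $m$ *words* of length $(2\beta+1)u_k$.
3. For each word in turn, it applies $G_x$, cuts the result into chunks of length $n_{k+1}$, and prints a level-$(k+1)$ node on each chunk. These nodes form the *text of the word*.

The source prints a free document $x_0\in\Sigma^{n_1}$ and then level-1 nodes, all with input $x_0$, until it reaches length n.

*Proof idea.* In the generator, the positions just before the text of a level-k word publish that word in generation $k$. The next layer hashes it.

For (b), fix a leaf and cut the text at the starts of its ancestors. We show by induction that the input of the level-k ancestor looks independent of everything that this ancestor's positions learn from the first $k-1$ generations of earlier text. After one squaring, that input can be replaced by a uniform string. Lemma 4.2 then shows that the next chunk is unpredictable even when *all earlier chunks are revealed*. This accounts for the earlier answers, which are much longer than the seed (Section B). □

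With $v=1$, the generator's prediction at a leaf is a Boolean function that β+1 generations compute at polylogarithmic size. For fixed β, a model with β generations, per-token keys and no windows needs read bandwidth $n^{1/\beta}/\mathrm{polylog}(n)$ to compute it. This is the hierarchy sought in Conjecture 4.3 of Anonymous (2026). That conjecture names a particular task, layered path parity, about which we make no claim.

## 5 A PERPLEXITY LEDGER FOR KV-SHARING ARCHITECTURES

Every generation has a fresh-read layer, so $\beta\le\rho$. Fix Σ. For $1\le\beta\le\rho$, let $\mathcal C(\beta,\rho)$ consist of the families of typed language models with size $n^{o(1)}$, broadcast depth at most β and read depth at most ρ.

**Corollary 5.1 (Dichotomy).** *For fixed pairs $(\beta,\rho)$ and $(\beta',\rho')$, exactly one of the following holds.*

*(i) $\beta'\ge\beta$ and $\rho'\ge\rho$. Every source generated in $\mathcal C(\beta,\rho)$ is then generated in $\mathcal C(\beta',\rho')$.*

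*(ii) A polylogarithmic-size family in $\mathcal C(\beta,\rho)$ generates text of perplexity $1+o(1)$ on which every family in $\mathcal C(\beta',\rho')$ has perplexity at least $|\Sigma|-o(1)$.*

*Proof.* Case (i) is an inclusion of classes, and it excludes (ii). Otherwise take $\varepsilon=1/\mu$ and the largest permitted R. If $\rho'<\rho$, apply Theorem 3.1 with $\rho'$. Its generator has depths $(1,\rho'+1)$. If $\beta'<\beta$, apply Theorem 4.1 with $\beta'$. Both depths of its generator equal $\beta'+1\le\beta\le\rho$. □

Table 1 uses the depths computed by Anonymous (2026, Section G), under that paper's modelling assumptions. A fixed architecture with $p=O(\log n)$ has size $O(\log n)$, so each row holds for all weights once n is large enough.

*Table 1: Small generators whose text is noise for a given architecture.*

| Architecture | $(\beta,\rho)$ | Polylogarithmic-size generator |
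|---|---|---|
| standard, L layers | $(L,L)$ | L+1 layers on one generation |
| cross-layer attention, factor 2 | $(L/2,L)$ | standard, L/2+1 layers |
| YOCO, sliding-window self-decoder | $(1,L/2)$ | standard, 2 layers |
| YOIO | $(1,1)$ | 2 layers on one generation |
| DeepSeek-V4.1-Flash | $(4,4)$ | standard, 5 layers |

## 6 DISCUSSION

Our sources are synthetic, and at deployed widths the required lengths far exceed current contexts. The theorems rule out any general guarantee that sharing, layer removal or distillation preserves perplexity when it lowers either depth and keeps the size subpolynomial. They do not show that natural text has such a gap.

The bounds exclude inserted scratch tokens and caches that feed upper layers back into lower ones. They establish next-token unpredictability, and we do not claim that a model reading the whole text cannot distinguish it from noise. The exponent $1/\beta$ is optimal for the hashing source. We have not optimized the exponent $1/(4\rho^2)$.

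**Takeaway.** Within the stated size bounds:

- more generations cannot make up for one missing read;
- more reads cannot make up for one missing generation;
- either deficit can raise perplexity from nearly 1 to nearly the vocabulary size.

## A PROOFS FOR SECTION 3

### A.1 Lengths and free positions

The definitions give $g=O(R^2\rho^5|\Sigma|^5\mu^2/\varepsilon^6)$. For small enough $c$, therefore, $g^{2\rho^2}\le n$. In particular, queries and entries fit into μ bits.

We have $\mathrm{len}_0\le2JR\le T_1$ and $\mathrm{len}_j\le5\rho T_j/\varepsilon+\mathrm{len}_{j-1}$. Since $T_j$ at least doubles with $j$, it follows that $\mathrm{len}_j\le11\rho T_j/\varepsilon$. Hence
$$R\cdot\mathrm{len}_j\le UN_j\qquad(1\le j\le\rho).\tag{A.1}$$
Also $\mathrm{len}_\rho\le gN_\rho=g^{\rho^2-\rho+2}\le n$.

A header occupies at most a fraction $\varepsilon/(4\rho)$ of its node, and queries occupy at most a fraction $\varepsilon/4$ of an array. So at most $\frac\varepsilon2(n+\mathrm{len}_\rho)\le\varepsilon n$ positions are free.

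### A.2 The lookup game

Let $z_j,\dots,z_\rho$ be independent uniform tables. A *j-strategy* has three components.

- *Servers* $i=j,\dots,\rho$. Server $i$ holds a cache $C_i$ that is a function of $z_{\ge i}$. If $i<\rho$, the cache has at most $UN_i$ bits.
- *Advice* $Y$, a finite random variable with mutual information $I(Y;z_{\ge j})\le\delta N_j$.
- A *reader*, who knows $Y$ and a uniform query $(\pi_j,\omega_{j+1},\dots,\omega_\rho)$ independent of $(Y,z_{\ge j})$.

The reader has $\rho-j$ rounds. In each round it sends a message of any length, and each server returns a function of the message and its cache. The replies have fixed lengths totalling at most B bits per round. Finally the reader guesses $z_\rho(\pi_\rho)$. It may use private coins.

**Lemma A.1.** *Every j-strategy succeeds with probability at most $1/|\Sigma|+2(\rho-j+1)\sqrt\delta$.*

*Proof.* We use downward induction on $j$. By averaging we may fix the reader's coins. Write $Z=z_{>j}$.

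**Step 1: a random entry is nearly uniform.** Since $z_j$ is independent of $Z$,
$$I(z_j;Y,Z)=I(z_j;Y\mid Z)\le\delta N_j.\tag{A.2}$$
The entries of $z_j$ are independent, so $\sum_\pi I(z_j(\pi);Y,Z)\le\delta N_j$. By Pinsker's and Jensen's inequalities, the law of $z_j(\pi_j)$ given $(Y,Z,\pi_j)$ has expected total variation distance at most $\sqrt\delta$ from uniform. For $j=\rho$ there are no rounds, and this proves the lemma.

**Step 2: new advice.** Let $j<\rho$ and $q=A/\delta$. Given $(Y,Z)$, draw independent samples $z^1,\dots,z^q$ from the conditional law of $z_j$. Let $Y'$ consist of:

- $Y$ and the $q$ samples;
- the $q$ caches $C_j(z^e,Z)$, $e\in[q]$;
- the first-round replies of the servers $i>j$ for every possible query.

The reader's first message depends only on $Y$ and the query, and servers $i>j$ depend only on $Z$. So the last item is the same for all samples. There are $N_jg^{\rho-j}\le N_jA$ queries.

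Conditional independence and (A.2) give
$$I(z^1,\dots,z^q;Z\mid Y)\le q\,I(z_j;Z\mid Y)\le q\delta N_j.$$
Bounding the information in the caches and replies by their lengths,
$$I(Y';Z)\le N_j\big((q+1)\delta+qU+AB\big)\le N_jA\,(3U/\delta+B)\le\delta N_{j+1}.$$

**Step 3: a new reader.** The new reader receives $\pi_{j+1}=(\pi_j,y,\omega_{j+1})$ and $\omega_{j+2},\dots,\omega_\rho$, where $y$ is uniform in $[A]$. It chooses $e$ uniformly among the indices with $z^e(\pi_j)=y$, and guesses arbitrarily if there is none. It then runs the old reader on tables $(z^e,Z)$ with query $(\pi_j,\omega_{j+1},\dots,\omega_\rho)$. The two queries have the same answer. The advice $Y'$ supplies the whole first round and all replies of server $j$, so this is a $(j+1)$-strategy.

Let ν be the empirical distribution of $z^1(\pi_j),\dots,z^q(\pi_j)$. If $y$ were drawn from ν, then $e$ would be uniform and independent of $Y$, $Z$, the samples and the old query. The simulated run would then have exactly its original distribution. So the success probability falls by at most the expected distance of ν from uniform.

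The expected distance of an empirical distribution on $A$ points from its underlying law is at most $\sqrt{A/q}=\sqrt\delta$, by the variance bound and Cauchy–Schwarz. With Step 1, the loss is at most $2\sqrt\delta$, which completes the induction. □

### A.3 Proof of Theorem 3.1(b)

Fix an answer position $t$. Let $a_j$ be the start of its enclosing level-j node. Let ω be the query in its column, and let $z_1,\dots,z_\rho$ be the tables that answer it. Condition on all free bits except those encoding ω and these tables. For each $j\ge1$, the tokens before $a_{j-1}$ are now functions of $z_{\ge j}$. We construct a 1-strategy.

**Servers.** Server $j<\rho$ owns the interval $[a_j,a_{j-1})$, and server ρ owns $[1,a_{\rho-1})$. A server's cache consists of the states $h^{(0)},\dots,h^{(L-1)}$ on its interval and the $c_{\max}-1$ preceding positions. For $j<\rho$ this takes at most $R\cdot\mathrm{len}_j\le UN_j$ bits, by (A.1).

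**Advice.** The reader will simulate $I=[a_0,t)$ by (P2). In the column of $t$, the tokens of $I$ are functions of ω alone, because the earlier answer rows use other systems. In the other columns they are functions of the tables alone. The advice contains the tokens of these other columns and the carry at $a_0$.

By (P3), the first fresh query of a position $i\in I$ depends on $W\le R$ consecutive tokens. At most one of them lies in the column of $t$ in this array. For each $i$ and each possible value of that token, add to the advice the part of $[1,a_0)$ in the resulting read.

The advice is a function of the tables. Its length is at most
$$R+\mathrm{len}_0\,(v+|\Sigma|\,\mathrm{RB})\le B\le\delta N_1.$$

**Rounds.** With ω and the advice, the reader simulates $I$ through the first fresh-read layer. For each of the at most ρ−1 remaining fresh-read layers, it sends the current states of $I$. The servers return their parts by (P1), using at most $\rho\cdot\mathrm{len}_0\cdot R\le B$ bits.

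The reader obtains $Q_t$ and guesses a sample from it. Lemma A.1 gives
$$\mathbb E\,Q_t(X_t)\le1/|\Sigma|+2\rho\sqrt\delta\le(1+\varepsilon)/|\Sigma|.$$
Averaging over the conditioned bits finishes the proof. □

## B PROOFS FOR SECTION 4

### B.1 Proof of Lemma 4.2

An index passes a test with probability $1/2$. Two indices pass independently unless their polynomials agree at α, which happens with probability at most $\mu/|\mathbb F|\le1/(4\mu)$. So two distinct indices both pass a filter of order $t\le\mu+2$ with probability at most $4^{-t}(1+\frac1{4\mu})^t\le2\cdot4^{-t}$.

Fix $y\ne0$ with support $S$, and choose $t\le\mu+2$ such that $\zeta=|S|2^{-t}\in(1/8,1/4]$. Exactly one element of $S$ passes a filter of order $t$ with probability at least $\zeta-2\zeta^2\ge1/16$. At least one passes with probability at most $1/4$. Hence the expectation of $(-1)^{\text{number passing}}$ lies in $[1/2,7/8]$.

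These expectations multiply over independent filters. So the inner product of $y$ with a random column takes either value with probability at most $(1+\eta)/2$, where $\eta=1/(6\beta+3)$. The columns are independent, and a union bound over $y$ gives
$$2^{2\beta u}\Big(\frac{1+\eta}2\Big)^{(2\beta+1)u}\le2^{-u}e^{u/3}\le2^{-u/2}.\qquad\square$$

### B.2 Lengths and free positions

We have $n_1=(128(2\beta+1)mR)^\beta$ and $m=O(\beta^2\mu^3/\varepsilon)$. For small enough $c$, therefore, $n_1\le\varepsilon n/2$.

A level-k node has $\Lambda_k=n_k\big(\frac{2\beta}{2\beta+1}\big)^{\beta+1-k}$ leaves, so $n_k/2\le\Lambda_k\le n_k$. For $k\le j\le\beta$ it contains $\Lambda_k/\Lambda_j$ nodes of level $j$. Each of these has a header of length $(\kappa+1)n_j/m\le2(\kappa+1)\Lambda_j/m$.

A level-k node therefore has at most $\varepsilon\Lambda_k/4$ free positions and length at most $2n_k$. The whole source has at most $n_1+\varepsilon(n+n_1)/4\le\varepsilon n$ free positions.

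### B.3 Each generation advances one level

Under either hypothesis of Theorem 4.1(b), a carry has at most R bits and $W(\mathrm{RB}+v)\le R$. These are the only size bounds we use.

List the KV sources as $\sigma_1\le\dots\le\sigma_\beta$, repeating one if necessary and using 0 if there is none. Layers up to $\sigma_k$ read only KV sources among $\sigma_1,\dots,\sigma_{k-1}$.

Fix a leaf position $t$. Let its level-k ancestor start at $a_k$ and have input $s_k$ and seed $x_k$. Put $a_{\beta+1}=t$, $s_{\beta+1}=X_t$ and $I_k=[a_k,a_{k+1})$. Condition on all free bits except $x_0,\dots,x_\beta$. These remain independent and uniform. The input $s_k$ and all tokens before $a_k$ are functions of $x_{<k}=(x_0,\dots,x_{k-1})$.

Let the *view* $V_k$ consist of the carry at $a_k$, the tokens of $I_k$, and the states of $I_k$ at layers $\sigma_1,\dots,\sigma_k$. For strings over Σ, regarded as bit vectors, write $\chi_y(s)=(-1)^{\langle y,s\rangle}$.

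**Lemma B.1.** *For $1\le k\le\beta$, every nonzero $y\in\Sigma^{n_{k+1}}$, and all functions $f,g$ with values in $[-1,1]$,*
$$\big|\mathbb E\,[f(x_{<k})\,g(V_k)\,\chi_y(s_{k+1})]\big|\le\gamma_k:=2^{-16Rn_{k+1}}.$$

The lemma extends to protocols. Suppose that $\Psi\in[-1,1]$ is determined by the transcript of a deterministic C-bit protocol between a player holding $x_{<k}$ and a player holding $V_k$. The indicator of each transcript has the form $f(x_{<k})g(V_k)$. So the lemma at level $k$ implies
$$\big|\mathbb E\,[\Psi\,\chi_y(s_{k+1})]\big|\le2^C\gamma_k\qquad(y\ne0).\tag{B.1}$$

*Proof.* We use induction on $k$.

**Step 1: simulating $I_k$ on arbitrary tokens.** Fix a possible carry $e$ and any token string $T$ of length $|I_k|$.

For $k\ge2$, give $(e,T)$ to two players who hold $x_{<k-1}$ and $V_{k-1}$. Both run the simulation (P2) of $I_k$ through layer $\sigma_k$, with carry $e$ and tokens $T$. For each read, the first player sends the part of $[1,a_{k-1})$ and the second sends the part of $I_{k-1}$. The second player can do so by (P1), since only $\sigma_1,\dots,\sigma_{k-1}$ are read. The protocol costs at most $2|I_k|\mathrm{RB}\le4n_k\mathrm{RB}$ bits.

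Call the resulting view $\Phi_{e,T}(x_{<k})$. It is defined whether or not $e$ and $T$ are the true carry and tokens, and it equals $V_k$ when they are. For $k=1$ the simulated layers have no global attention, so $\Phi_{e,T}$ is a constant.

**Step 2: squaring.** Consider the level-k ancestor with a general seed $x$ and input $s$. Let $E_xs$ be the list of chunks that precede the chunk leading to $t$, and let $D_xs$ be that chunk. The matrices $E_x$ and $D_x$ are disjoint sets of rows of the block-diagonal matrix with $m$ blocks $G_x$.

The seeds of all earlier descendants are fixed. So the tokens of $I_k$ are a function $T(x,E_xs)$. Define
$$\phi_{e,x}(x_{<k},s)=g\big(\Phi_{e,T(x,E_xs)}(x_{<k})\big)\,\chi_y(D_xs),\qquad F_e=\mathbb E_x\,\phi_{e,x}.$$

The true carry $e^*$ and the true input $s_k$ depend only on $x_{<k}$, which is independent of $x_k$. The expectation in the lemma therefore equals $\mathbb E[f(x_{<k})F_{e^*}(x_{<k},s_k)]$. Its square is at most
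$$\sum_e\mathbb E\big[F_e(x_{<k},s_k)^2\big].\tag{B.2}$$

**Step 3: a uniform input.** Fix $e$ and $x_{<k}$, and let $\theta=2^{-u_k/2}=2^{-64Rn_{k+1}}$. We claim that $\mathbb E_s\,F_e(x_{<k},s)^2\le\theta$ for uniform $s$.

As a function of $s$, $\phi_{e,x}$ is a function of $E_xs$ multiplied by $\chi_y(D_xs)$. Its Fourier coefficients are therefore supported on the set $\mathcal S_x$ of vectors $E_x^\top y'+D_x^\top y$.

Choose one of the $v$ bit coordinates in which $y$ is nonzero. Restrict a vector of $\mathcal S_x$ to that coordinate and to the word that produces the chunk $D_xs$. The restriction is the image under $G_x^\top$ of a nonzero vector. By Lemma 4.2, $\Pr_x[z\in\mathcal S_x]\le\theta$ for every $z$. Parseval's identity and Cauchy–Schwarz give
$$\mathbb E_s\,F_e^2=\sum_z\big(\mathbb E_x\,\widehat{\phi_{e,x}}(z)\big)^2\le\theta\,\mathbb E_x\sum_z\widehat{\phi_{e,x}}(z)^2\le\theta.$$

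**Step 4: the true input acts like a uniform one.** Expanding the indicator of $s_k=s$ in characters,
$$\mathbb E\big[F_e(x_{<k},s_k)^2\big]=\sum_{z\in\Sigma^{n_k}}\mathbb E_s\Big[\chi_z(s)\;\mathbb E_{x_{<k}}\big[F_e(x_{<k},s)^2\,\chi_z(s_k)\big]\Big].$$
The term $z=0$ is at most θ by Step 3.

If $k=1$, the other terms vanish, because $F_e$ does not depend on $x_0$ and $s_1=x_0$ is uniform.

If $k\ge2$, fix $s$ and write $F_e^2=\mathbb E_{x,x'}[\phi_{e,x}\phi_{e,x'}]$. For fixed $s,x,x'$, both token strings and both signs are constants. So the product is determined by two runs of the protocol of Step 1, with at most $8n_k\mathrm{RB}$ bits in all. By (B.1) at level $k-1$, the terms with $z\ne0$ total at most
$$2^{vn_k}\cdot2^{8n_k\mathrm{RB}}\cdot2^{-16Rn_k}\le2^{-8Rn_k}\le\theta.$$
Here we used $\mathrm{RB}+v\le R$ and $n_k\ge8n_{k+1}$.

There are at most $2^R$ carries, so (B.2) is at most $2^{R+1}\theta\le\gamma_k^2$. □

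### B.4 Proof of Theorem 4.1(b)

By (P1) and (P3), players holding $x_{<\beta}$ and $V_\beta$ can compute $Q_t$. They announce the last W tokens before $t$ and then exchange their parts in the reads of those positions. This takes at most $Wv+2W\,\mathrm{RB}\le2R$ bits.

Put $\Psi_y=\sum_{a\in\Sigma}Q_t(a)\chi_y(a)\in[-1,1]$. Fourier inversion and (B.1) at level β give
$$|\Sigma|\;\mathbb E\,Q_t(X_t)=1+\sum_{y\ne0}\mathbb E[\Psi_y\,\chi_y(X_t)]\le1+2^{v+2R-16R}\le1+2^{-R}.$$
Averaging over the conditioned bits finishes the proof. □

## C CONSTRUCTIONS

Take $p=4\mu+10$ and $\tau=p+1$. A score of 0 gives weight 1, and a score of at most $-\tau$ gives a weight that rounds to 0. All keys, queries and scores below are integers of absolute value less than $2^p$.

With keys $(j,j^2,1)$, the query $\tau(2j_*,-1,-j_*^2)$ gives the score $-\tau(j-j_*)^2$. One head can thus *fetch* the token at any position $j_*$ up to the current one. The layout of each source is fixed, so every position can compute its role from its index. Before a free position, the readout is uniform.

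**Proof of Theorem 3.1(a).** Consider the position before an answer. In layer 1 it fetches the μ tokens of the relevant query with μ heads. In layer $j+1$ it knows $\pi_j$ and fetches the entry $z_j(\pi_j)$ of the relevant system. After layer ρ+1 it has the answer. All keys and values are functions of $h^{(0)}$. □

**Proof of Theorem 4.1(a).**

*Publishers.* The *publishers* of a level-k word are the $(2\beta+1)u_k/2$ positions immediately before its text. Each is responsible for two symbols of the word and for the corresponding two columns of $G_x$.

For the first word of a node, the publishers lie in the header, after the seed. For later words they lie in the text of the preceding word, whose length is at least $\Lambda_k/m\ge(2\beta+1)u_k/2$. So the publishers lie inside the node and after its seed, and a position publishes for at most one word per level.

The *address* of a word is the first position of its text. The addresses in use lie between 2 and $2n$.

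*Layer 1.* Every publisher fetches the seed bits of its columns. Level-1 publishers also fetch their two symbols of $x_0$. This takes at most $2\beta\kappa+2$ heads.

*Layer $k+1$, for $1\le k\le\beta$.* Assume that the level-k publishers hold their symbols after layer $k$. We show how a position at or after the last publisher of a word, with address $j_*$, computes symbol $i$ of that word's hash.

Use one head for each filter in a column and each of a publisher's two columns. A publisher for address $j$ has key
$$\big(j,\ j^2,\ 1,\ (f_{\alpha,\zeta})_{\alpha,\zeta\in\mathbb F}\big),$$
where $f_{\alpha,\zeta}$ counts the tests $(\alpha,\lambda,\lambda_0)$ of the filter for which $\langle\lambda,\zeta\rangle\ne\lambda_0$. Its value is the $v$ bits of its symbol followed by 0. Position 1 has the zero key and the value $(0,\dots,0,1)$. All other positions use $j=0$, $f=0$ and the zero value. The query is
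$$\tau\big(2j_*,\ -1,\ -j_*^2,\ (-\mathbf 1[P_i(\alpha)=\zeta])_{\alpha,\zeta}\big).$$

A publisher's score is $-\tau$ times the sum of $(j-j_*)^2$ and the number of tests that $i$ fails. The positions of weight 1 are therefore position 1 and those publishers of the word whose filter $i$ passes. All other weights are 0.

Each output coordinate is a fraction in $[0,1]$ with denominator at most $n$, rounded to within $2^{-p}$. Distinct fractions of this kind differ by at least $n^{-2}$, so the fraction can be recovered exactly. The last coordinate gives the denominator, and the others then give the sums of the selected bits. Adding these sums modulo 2 over the heads yields symbol $i$ of the hash.

For $k<\beta$, every level-$(k+1)$ publisher lies in the text of a level-k word and obtains its two symbols in this way. For $k=\beta$, the position before each leaf obtains the leaf's symbol.

The model has β+1 layers with $\sigma(\ell)=\ell-1$. Its heads have dimension $O(\mu^4)$, and its number of heads and its width are $\mathrm{poly}(\beta,\mu)$. All its token-wise maps are computable in time $\mathrm{poly}(\beta,\mu)$. □

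**Proof of Theorem 4.1(c).** A level-β word has only $128(2\beta+1)R$ symbols. Delete layer β+1. In layer 1, the position before a leaf also fetches the whole seed of the leaf's parent. In layer β it obtains every symbol of the current level-β word in parallel, by the hashing heads above if $\beta\ge2$, or by fetching from $x_0$ if $\beta=1$. It then applies the last hash token-wise. The size is $R\cdot\mathrm{poly}(\beta,\mu)$. □
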